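\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}_d}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The F\"ollmer Flow Is Lipschitz Whenever the F\"ollmer Process Is}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The F\"ollmer process transports the Wiener measure onto a target measure on $\R^d$, and the F\"ollmer flow transports the standard Gaussian measure onto the same target. We prove that the Lipschitz constant of the flow map is at most $1.1$ times that of the process. The inequality holds in every dimension and separately in every direction, with no convexity or smoothness assumption on the target. In this directional form the factor cannot be lowered to $1$, and no reverse inequality holds. The proof recovers the linearized flow by restarting the linearized process at the zeros of a simple random walk. As applications, Lipschitz bounds on Wiener space yield comparisons for higher eigenvalues and for empirical measures.
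\end{abstract}

\keywords{Lipschitz transport maps, F\"ollmer flow, Brownian transport map, arcsine law, Gaussian mixtures.}

\maketitle

\section{Introduction}

A Lipschitz image of a Gaussian measure inherits the Gaussian Poincar\'e, log-Sobolev and isoperimetric inequalities, with constants that depend only on the Lipschitz constant of the map. The model result is Caffarelli's contraction theorem \cite{Caf}: the optimal transport map from the standard Gaussian measure $\gamma_d$ onto a $\kappa$-strongly log-concave measure is $\kappa^{-1/2}$-Lipschitz.

Many extensions of this theorem use one of two dynamical constructions. The first is stochastic. The F\"ollmer process \cite{Fol} steers a Brownian motion to the target $\nu$ at time $1$. Its endpoint, as a function of the driving path, is the Brownian transport map of Mikulincer and Shenfeld \cite{MS1}. The second is deterministic. The F\"ollmer flow of Dai, Gao, Huang, Jiao, Kang and Liu \cite{DGH} carries $\gamma_d$ to $\nu$ along an ordinary differential equation. It is a unit-time version of the reverse heat flow of \cite{OV,KM}.

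Dai et al.\ contrast the two sources of randomness, a whole path against a single initial point. They also observe that for Gaussian mixtures their Lipschitz bound is smaller than the one known for the Brownian transport map \cite[Remark 2.7]{DGH}. That observation compares two upper bounds on one class of targets, and it suggests a question about the maps themselves.

\begin{quote}
\emph{Is there an inequality between the two Lipschitz constants? Or can the process, with infinitely many Gaussian variables at its disposal, be much more regular than the flow?}
\end{quote}

In this work we show that the process is never better by more than ten percent (Theorem \ref{thm:main}). In a given direction it can be slightly better, even for a smooth strongly log-concave target (Theorem \ref{thm:notone}). It can also be infinitely worse (Theorem \ref{thm:reverse}).

The linearizations of the two dynamics are driven by the same covariance matrices, with the flow running at half the speed of the process. These matrices do not commute, so a bound at full speed gives no evident bound at half speed. We use the fact that, on average, the linearized process performs an exact Euler step of any prescribed length. If the lengths are the excursion lengths of a simple random walk, the steps average to the half-speed equation. The constant then comes from the arcsine law.

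\subsection{Related work}
The closest works are \cite{MS1}, on the process, and \cite{MS2,DGH}, on the flow. They give Lipschitz bounds for strongly log-concave measures, semi-log-concave measures with bounded support, and Gaussian mixtures. The flow has been analysed for further classes in \cite{Nee,FMS,BP,CE,Ste}, and recent bounds for the optimal transport map appear in \cite{Gwo1,Gwo2}. The usual argument for either dynamics bounds the largest eigenvalue of a Hessian and applies Gr\"onwall's inequality. This cannot prove our comparison, since it may lose a factor exponential in $d$ (Remark \ref{rem:scalar}). We know of no earlier inequality between the actual Lipschitz constants of the two maps when $d\ge2$.

Several of our tools are standard. We write both dynamics in the coordinates of Eldan's stochastic localization \cite{Eld}; see \cite{EM,KP} for its relation to Gaussian channels and to the heat flow. The linear equation for the derivative of the process is the starting point of \cite{MS1}. The discrete arcsine law is in \cite[Chapter III]{Fel}, and the formula for a geometric mean as an arcsine average of harmonic means is familiar from \cite{KA}. The logarithmic cutoff in Appendix \ref{app:notone} is the usual device for disproving supremum-norm estimates between derivatives of the same order, as in \cite{dLM}.

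\subsection{Notations}
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, $\I$ for the identity matrix and $\preceq$ for the order on symmetric matrices. The density and distribution function of $\gamma_1$ are $\phi$ and $\Phi$. A Cameron--Martin path is an absolutely continuous path $h$ in $\R^d$ with $h_0=0$ and $|h|_{\mathbb H}^2:=\int|\dot h|^2<\infty$.

\section{Main results}

We make one assumption on the target.

\begin{assumption}\label{ass}
The probability measure $\nu$ on $\R^d$ satisfies $\int e^{\ip{\theta}{y}}\nu(\dd y)<\infty$ for all $\theta\in\R^d$.
\end{assumption}

By Gaussian concentration, every Lipschitz image of $\gamma_d$ or of the Wiener measure satisfies this assumption. For $s\ge0$ and $\theta\in\R^d$, let $m(s,\theta)$ and $A(s,\theta)$ be the mean and covariance of the probability measure
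\[
\nu_{s,\theta}(\dd y)\propto \exp\Big(\ip{\theta}{y}-\frac s2|y|^2\Big)\nu(\dd y).
\]
Both are continuous on $[0,\infty)\times\R^d$, and $\nabla_\theta m=A\succeq0$.

\begin{definition}[\cite{DGH,Fol}]
The F\"ollmer flow $(X_t)$ and the F\"ollmer process $(Y_t)$ associated to $\nu$ solve, for $t\in[0,1)$,
\begin{align}
\frac{\dd X_t}{\dd t}&=\frac{1}{1-t^2}\Big[m\Big(\frac{t^2}{1-t^2},\frac{tX_t}{1-t^2}\Big)-tX_t\Big], & X_0&=x,\label{eq:flow}\\
\dd Y_t&=\frac1{1-t}\Big[m\Big(\frac t{1-t},\frac{Y_t}{1-t}\Big)-Y_t\Big]\dd t+\dd W_t, & Y_0&=0,\label{eq:process}
\end{align}
where $W$ is a standard Brownian motion in $\R^d$.
\end{definition}

When $\nu$ has a density, these are the equations of \cite{DGH}. The limit $X_1(x)$ exists for $\gamma_d$-almost every $x$, the limit $Y_1(W)$ exists almost surely, and both have law $\nu$ (Appendix \ref{app:prelim}).

\begin{definition}
For $v\in\R^d$, let $\Lip_v(X_1)\in[0,\infty]$ be the least Lipschitz constant of a version of $\ip{v}{X_1}$. Let $\Lip_v(Y_1)\in[0,\infty]$ be the least $L$ such that, for every Cameron--Martin path $h$,
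\[
|\ip{v}{Y_1(W+h)-Y_1(W)}|\le L|h|_{\mathbb H}\quad\text{almost surely}.
\]
For either map, put $\Lip:=\sup_{|v|=1}\Lip_v$.
\end{definition}

Thus $\Lip(X_1)$ is the usual Lipschitz constant. By \cite{ES}, $\Lip(Y_1)$ is the essential supremum of the operator norm of the Malliavin derivative, which is the almost-sure contraction constant studied in \cite{MS1}.

\begin{theorem}[Comparison]\label{thm:main}
Suppose that Assumption \ref{ass} holds, and let
\[
C_\star:=\Big(\frac{5}{1+\sqrt{10}}\Big)^{1/2}<1.1 .
\]
Then
\begin{equation}\label{eq:main}
\Lip_v(X_1)\le C_\star\,\Lip_v(Y_1),\qquad\forall v\in\R^d .
\end{equation}
In particular, if $\Lip(Y_1)<\infty$, then $X_t$ converges locally uniformly as $t\to1$ to a map that pushes $\gamma_d$ onto $\nu$ and satisfies $\Lip(X_1)\le C_\star\Lip(Y_1)$.
\end{theorem}

By duality, \eqref{eq:main} gives the same comparison for any norm on the target space. For $\nu=N(0,\Sigma)$ both maps are linear, and both directional constants equal $\ip{v}{\Sigma v}^{1/2}$. One might therefore expect \eqref{eq:main} to hold with constant $1$. It does not.

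\begin{theorem}[The constant exceeds one]\label{thm:notone}
There are a probability measure $\nu(\dd y)=e^{-U(y)}\dd y$ on $\R^4$, with $U$ smooth and $\frac12\mathbf I_4\preceq\nabla^2U\preceq4\mathbf I_4$, and a vector $v$ such that $\Lip_v(X_1)>\Lip_v(Y_1)$.
\end{theorem}

\begin{theorem}[No reverse inequality]\label{thm:reverse}
Let $d=1$.
\begin{itemize}
\item[(i)] If $\nu=\frac12N(-R,\sigma^2)+\frac12N(R,\sigma^2)$ with $R,\sigma>0$, then
\[
\Lip(X_1)^2=\sigma^2e^{R^2/\sigma^2},\qquad \Lip(Y_1)^2=\frac{\sigma^4}{2R^2}\big(e^{2R^2/\sigma^2}-1\big).
\]
\item[(ii)] If $\nu(\dd y)=(1+\varepsilon\,\mathrm{sign}\,y)\gamma_1(\dd y)$ with $0<\varepsilon<1$, then $\Lip(X_1)\le(1-\varepsilon)^{-1}$ and $\Lip(Y_1)=\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) shows that the gap observed in \cite[Remark 2.7]{DGH} is a property of the maps and cannot be closed by better estimates.
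\end{remark}

\begin{remark}\label{rem:open}
Theorems \ref{thm:main} and \ref{thm:notone} place the best constant in \eqref{eq:main} in $(1,C_\star]$. We do not determine it. For the weaker inequality $\Lip(X_1)\le C\,\Lip(Y_1)$, the best constant lies in $[1,C_\star]$, and we do not know whether it equals $1$.
\end{remark}

\section{The F\"ollmer flow via restarts of the F\"ollmer process}

This section presents the three steps behind Theorem \ref{thm:main}. Their proofs are in Appendix \ref{app:main}.

\subsection{The F\"ollmer process and its Lipschitz constant}
Put $s=t/(1-t)$, $\theta_s=Y_t/(1-t)$ and $B_s=\int_0^t(1-r)^{-1}\dd W_r$. Then $B$ is a Brownian motion on $[0,\infty)$, the map $W\mapsto B$ induces an isometry between the Cameron--Martin spaces, and \eqref{eq:process} becomes
\begin{equation}\label{eq:loc}
\theta_s=B_s+\int_0^sm(r,\theta_r)\,\dd r .
\end{equation}
Derivatives with respect to $B$ are computed from an adjoint equation. Given $p\in\R^d$ and a bounded piecewise continuous path $\vartheta:[0,s]\to\R^d$, let $(p_r)$ solve
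\begin{equation}\label{eq:adj}
\dot p_r=-A(r,\vartheta_r)p_r,\qquad p_s=p,
\end{equation}
and define
\[
\cE_s(p):=\sup_\vartheta\int_0^s|p_r|^2\,\dd r\in[0,\infty].
\]
The function $\cE_s$ is a supremum of nonnegative quadratic forms. Since $A\succeq0$, we have $|p_r|\ge|p|$ for $r\le s$, so
\begin{equation}\label{eq:lower}
\cE_s(p)\ge s|p|^2 .
\end{equation}

\begin{proposition}\label{prop:formula}
Under Assumption \ref{ass}, for every $v\in\R^d$,
\[
\Lip_v(Y_1)^2=\sup_{s>0}\,\sup_{\theta}\cE_s\big(A(s,\theta)v\big)=\lim_{s\to\infty}\,\sup_{\theta}\cE_s\big(A(s,\theta)v\big).
\]
\end{proposition}

The path $\vartheta$ may jump. We can therefore restart it at any point and let it follow the F\"ollmer process from there. Averaging over this continuation gives the next inequality.

\begin{lemma}[Restart inequality]\label{lem:restart}
Suppose that Assumption \ref{ass} holds. Let $0<s'<s$, $\theta\in\R^d$ and $M=\I+(s-s')A(s',\theta)$. Then
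\[
\cE_s(p)\ge(s-s')\ip{p}{Mp}+\cE_{s'}(Mp),\qquad\forall p\in\R^d .
\]
\end{lemma}

There is no error term, however long the step $s-s'$ is.

\subsection{Halving the speed}
For the flow, put $s=t^2/(1-t^2)$ and $z_s=\sqrt{1+s}\,X_t$. Then \eqref{eq:flow} becomes
\begin{equation}\label{eq:z}
z_s=x+\int_0^sm(r,\sqrt r\,z_r)\frac{\dd r}{2\sqrt r},
\end{equation}
and $J_s=\nabla_xz_s$ solves
\begin{equation}\label{eq:J}
\dot J_s=\tfrac12A(s,\sqrt s\,z_s)J_s,\qquad J_0=\I .
\end{equation}
The factor $\frac12$ distinguishes \eqref{eq:J} from the linearization of \eqref{eq:loc}. To produce it, we divide time into short intervals. If $\ell$ intervals have passed since the last restart, we take one step covering all of them with probability $1/(2\ell)$, and otherwise we wait. The expected advance is half an interval, whatever the value of $\ell$. This leads to the following statement about matrices.

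\begin{proposition}\label{prop:half}
Let $(H_u)_{u\ge0}$ be a continuous family of symmetric matrices with $\I+uH_u\succeq0$. Let $\cD_u:\R^d\to[0,\infty]$ satisfy $\cD_u(q)\ge u|q|^2$ and, for all $0\le a<b$ and $q\in\R^d$,
\begin{equation}\label{eq:dp}
\cD_a(q)\ge(b-a)\ip{q}{P_{a,b}q}+\cD_b(P_{a,b}q),\qquad P_{a,b}:=\I+(b-a)H_b .
\end{equation}
Then every solution of $\dot w_u=\frac12H_uw_u$ satisfies
\[
u|w_u|^2\le C_\star^2\,\cD_0(w_0),\qquad\forall u>0 .
\]
\end{proposition}

We apply it in the heat time $\tau=1/s$. There $H$ is the Hessian of the log-density of $\nu*N(0,\tau\I)$, evaluated along a trajectory of the flow.

\section{Applications}

Dimension-free inequalities can be transferred directly from Wiener space. Inequalities that depend on the dimension call for a source in $\R^d$, a point made in \cite{MS2}. Theorem \ref{thm:main} supplies such a source. In this section, Assumption \ref{ass} holds and $L:=\Lip(Y_1)\in(0,\infty)$.

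\subsection{Higher eigenvalues}
Suppose that $\nu$ has a density. For $k\ge0$ define
\[
\lambda_k(\nu):=\inf_F\sup_{f\in F\setminus\{0\}}\frac{\int|\nabla f|^2\dd\nu}{\int f^2\dd\nu},
\]
where $F$ ranges over the $(k+1)$-dimensional subspaces of $C_b^1(\R^d)$ that embed in $L^2(\nu)$. A direct comparison with Wiener space gives only $\lambda_k(\nu)\ge L^{-2}$ for $k\ge1$, because the first Wiener chaos is infinite-dimensional.

\begin{corollary}[Eigenvalue comparison]
If $j\ge1$ and $k\ge\binom{d+j-1}{d}$, then $\lambda_k(\nu)\ge j/(C_\star L)^2$.
\end{corollary}

\begin{proof}
We use the contraction principle of \cite{Mil}. The map $f\mapsto f\circ X_1$ is an isometry from $L^2(\nu)$ into $L^2(\gamma_d)$, and it multiplies the Dirichlet energy by at most $(C_\star L)^2$. By the min-max principle, $\lambda_k(\gamma_d)\le(C_\star L)^2\lambda_k(\nu)$. The Hermite polynomials of degree less than $j$ span a space of dimension $\binom{d+j-1}{d}$, so $\lambda_k(\gamma_d)\ge j$.
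\end{proof}

\subsection{Empirical measures}
Let $\nu_n$ and $\gamma_{d,n}$ be the empirical measures of $n$ independent samples from $\nu$ and $\gamma_d$. Let $\mathcal W_p$ be the Wasserstein distance of order $p\ge1$.

\begin{corollary}[Comparison of empirical measures]
For all $n\ge1$ and $r>0$,
\[
\mathbb P\big(\mathcal W_p(\nu_n,\nu)>C_\star Lr\big)\le\mathbb P\big(\mathcal W_p(\gamma_{d,n},\gamma_d)>r\big).
\]
\end{corollary}

\begin{proof}
Realize $\nu_n$ as the image of $\gamma_{d,n}$ under $X_1$. Then push an optimal coupling of $\gamma_{d,n}$ and $\gamma_d$ forward by $(X_1,X_1)$.
\end{proof}

\section{Conclusion}

Every Lipschitz bound for the Brownian transport map holds for the F\"ollmer flow, up to a factor of $1.1$, while the flow can be Lipschitz for targets where the process is not. Besides the best constants in Remark \ref{rem:open}, it would be interesting to compare moments of the two derivatives. Our argument does not do this. It uses paths that are very unlikely under the Wiener measure, which count for an essential supremum but not for an average.

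\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Well-definedness of the two maps}\label{app:prelim}
For $s>0$, the density of $\nu_{s,\theta}$ with respect to $\nu$ is a decreasing function of $|y-\theta/s|$. Hence the mean of $|y-\theta/s|$ is no larger under $\nu_{s,\theta}$ than under $\nu$, and
\[
|m(s,\theta)|\le\int|y|\,\nu(\dd y)+\frac{2|\theta|}{s}.
\]
Also, $m$ is locally Lipschitz in $\theta$ up to $s=0$. So \eqref{eq:z} has a unique global solution for every $x$, and \eqref{eq:loc} has one for every continuous path $B$ with $B_0=0$. On bounded time intervals, the solutions are continuously differentiable in $x$ and in $B$, for the uniform norm. The same holds when \eqref{eq:loc} is started from any point $\theta$ at a time $s'>0$, with $\theta$ as a further variable.

We use the following standard description of \eqref{eq:loc}; see \cite{EM,KP}. The process $(\theta_s)$ has the law of $(s\xi+B'_s)$, where $\xi\sim\nu$ is independent of a Brownian motion $B'$. Consequently $Y_1=\lim\theta_s/(1+s)$ exists and has law $\nu$, and Bayes' formula gives
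\begin{equation}\label{eq:mart}
\E[Y_1\mid B_r,\ r\le s]=m(s,\theta_s).
\end{equation}
Applying the same description to $\nu_{s',\theta}$ shows that the solution started from $\theta$ at time $s'$ satisfies
\begin{equation}\label{eq:moments}
\E\theta_s=\theta+(s-s')m(s',\theta),\qquad
\mathrm{Cov}(\theta_s)=(s-s')\I+(s-s')^2A(s',\theta).
\end{equation}

Let $Z\sim\gamma_d$ be independent of $\xi$. The velocity in \eqref{eq:flow} is the conditional mean of the time derivative of $t\xi+\sqrt{1-t^2}Z$ given its value. By the continuity equation, $X_t$ pushes $\gamma_d$ onto the law of this vector for $t<1$; see \cite{WWMW}, where only a second moment is assumed. It follows that
\[
\int\!\!\int_0^1|\dot X_t(x)|\,\dd t\,\gamma_d(\dd x)\le\E|\xi|+\E|Z|<\infty .
\]
Thus $X_1$ exists almost everywhere and has law $\nu$.

\subsection{Proof of Proposition \ref{prop:formula}}
Write $L=\Lip_v(Y_1)$, $\Lambda_s^2=\sup_\theta\cE_s(A(s,\theta)v)$ and $F_s(B)=\ip{v}{m(s,\theta_s)}$. The derivative $\eta$ of $\theta$ in a Cameron--Martin direction $h$ solves $\dot\eta_r=A(r,\theta_r)\eta_r+\dot h_r$ with $\eta_0=0$. Let $(p_r)$ solve \eqref{eq:adj} along $\vartheta=\theta$, with $p_s=A(s,\theta_s)v$. Then $\frac{\dd}{\dd r}\ip{p_r}{\eta_r}=\ip{p_r}{\dot h_r}$, so
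\begin{equation}\label{eq:grad}
\partial_hF_s(B)=\int_0^s\ip{p_r}{\dot h_r}\,\dd r .
\end{equation}

In particular, $|F_s(B+h)-F_s(B)|\le\Lambda_s|h|_{\mathbb H}$. By \eqref{eq:mart}, $F_s\to\ip{v}{Y_1}$ almost surely. By the Cameron--Martin theorem, this also holds at $B+h$. Hence $L\le\liminf_{s\to\infty}\Lambda_s$.

It remains to show that $\Lambda_s\le L$ for each $s$, and we may assume $L<\infty$. Let $\dot h$ be supported in $[0,s]$. The shift by $h$ leaves the increments of $B$ after time $s$ unchanged. Integrating them out and using \eqref{eq:mart}, we get
\[
|F_s(B+h)-F_s(B)|\le L|h|_{\mathbb H}
\]
for almost every $B$. Since $F_s$ is continuous and the Wiener measure has full support, this holds for every $B$. By \eqref{eq:grad}, $\int_0^s|p_r|^2\dd r\le L^2$ for every $B$.

Every continuous path $\vartheta$ with $\vartheta_0=0$ solves \eqref{eq:loc} for some $B$. Now fix $\theta\in\R^d$. Any bounded piecewise continuous path on $[0,s]$ is the almost everywhere limit of uniformly bounded continuous paths from $0$ to $\theta$. The corresponding solutions of \eqref{eq:adj} all have terminal value $A(s,\theta)v$, and they converge uniformly by Gr\"onwall's inequality. Therefore $\cE_s(A(s,\theta)v)\le L^2$. \qed

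\subsection{Proof of Lemma \ref{lem:restart}}
We may assume $\cE_s(p)<\infty$. Start \eqref{eq:loc} from $\theta$ at time $s'$, and solve \eqref{eq:adj} along this random path on $[s',s]$. The path can be preceded by an arbitrary path on $[0,s')$, so for every realization
\begin{equation}\label{eq:concat}
\int_{s'}^s|p_r|^2\dd r+\cE_{s'}(p_{s'})\le\cE_s(p).
\end{equation}

The gradient of $\ip{p}{\theta_s}$ with respect to the starting point $\theta$ is $p_{s'}$. By \eqref{eq:lower} and \eqref{eq:concat}, it is bounded uniformly in $\theta$ and in the realization. We may therefore differentiate the first identity in \eqref{eq:moments} under the expectation, which gives $\E p_{s'}=Mp$. Since $\cE_{s'}$ is a supremum of convex quadratic forms, Jensen's inequality yields
\[
\E\,\cE_{s'}(p_{s'})\ge\cE_{s'}(Mp).
\]

As in \eqref{eq:grad}, the Cameron--Martin gradient of $\ip{p}{\theta_s}$ has squared norm $\int_{s'}^s|p_r|^2\dd r$, which is bounded by \eqref{eq:concat}. The Gaussian Poincar\'e inequality $\mathrm{Var}(F)\le\E|DF|_{\mathbb H}^2$ on Wiener space \cite[Chapter 5]{Bog} and the second identity in \eqref{eq:moments} give
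\[
\E\int_{s'}^s|p_r|^2\dd r\ge\mathrm{Var}\ip{p}{\theta_s}=(s-s')\ip{p}{Mp}.
\]
Taking expectations in \eqref{eq:concat} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:half}}
Assume $\cD_0(w_0)<\infty$, and put
\[
K_u=\I+uH_u\succeq0,\qquad\Psi_u(q)=\cD_u(q)-\tfrac45u|q|^2\ge0 .
\]

\emph{Step 1: one restart.} For $k\ge0$ and $\alpha\in[0,1]$, define
\[
f_0(k)=k+\tfrac45k^2,\qquad f_1(k)=\tfrac15+\tfrac85k,\qquad f_\alpha=\alpha f_1+(1-\alpha)f_0 .
\]
Let $0\le a<b$ and $\alpha=a/b$. Then $P:=P_{a,b}=\alpha\I+(1-\alpha)K_b$, and
\[
bP^2-a\I=(b-a)\big[-\alpha\I+2\alpha K_b+(1-\alpha)K_b^2\big].
\]
Hence $(b-a)P+\frac45(bP^2-a\I)=(b-a)f_\alpha(K_b)$, and \eqref{eq:dp} becomes
\begin{equation}\label{eq:drop}
\Psi_a(q)\ge\Psi_b(P_{a,b}q)+(b-a)\ip{q}{f_{a/b}(K_b)q}.
\end{equation}

\emph{Step 2: random restarts.} Fix $u>0$ and an integer $N\ge1$, and put $\delta=u/N$. Define a Markov chain $(G_n,q_n)$ with $G_0=0$ and $q_0=w_0$ as follows. At step $n$, let $\ell=n-G_{n-1}\ge1$. With probability $1/(2\ell)$, set
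\[
G_n=n,\qquad q_n=(\I+\ell\delta H_{n\delta})q_{n-1}.
\]
Otherwise set $(G_n,q_n)=(G_{n-1},q_{n-1})$.

The factor $\ell$ cancels in the conditional mean of $q_n-q_{n-1}$. So $\bar q_n:=\E q_n$ satisfies
\begin{equation}\label{eq:euler}
\bar q_n=\big(\I+\tfrac\delta2H_{n\delta}\big)\bar q_{n-1}.
\end{equation}
It also cancels when we apply \eqref{eq:drop} with $a=G_{n-1}\delta$ and $b=n\delta$. Writing $\alpha_n=G_{n-1}/n$, we obtain
\[
\E\Psi_{G_{n-1}\delta}(q_{n-1})\ge\E\Psi_{G_n\delta}(q_n)+\frac\delta2\,\E\ip{q_{n-1}}{f_{\alpha_n}(K_{n\delta})q_{n-1}} .
\]
Summing over $n$ and using $\Psi\ge0$ gives
\begin{equation}\label{eq:sum}
\cD_0(w_0)\ge\frac\delta2\sum_{n=1}^N\E\ip{q_{n-1}}{f_{\alpha_n}(K_{n\delta})q_{n-1}} .
\end{equation}

\emph{Step 3: the arcsine law.} Let $\pi_j=\binom{2j}{j}4^{-j}$. Then $\pi_j=(1-\frac1{2j})\pi_{j-1}$ and $\sum_{j=0}^n\pi_j\pi_{n-j}=1$. By induction on $n$,
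\[
\mathbb P(G_n=j)=\pi_j\pi_{n-j},\qquad 0\le j\le n .
\]
Indeed, the first identity gives the cases $j<n$, and the second then gives $j=n$. Thus $2G_n$ is distributed as the last zero of a simple random walk up to time $2n$. By \cite[Chapter III]{Fel}, $\alpha_n$ converges in law to the arcsine distribution on $[0,1]$. The limit has a continuous distribution function, so the uniform distance $\epsilon_n$ between the two distribution functions tends to $0$. Note that $\epsilon_n$ does not depend on $N$.

Fix $k>0$. Since $f_0(k)\ge k$ and $f_1(k)\ge k$, the function $\alpha\mapsto k/f_\alpha(k)$ is monotone with values in $[0,1]$. Integration by parts gives
\[
\E\frac{k}{f_{\alpha_n}(k)}\le\epsilon_n+\int_0^1\frac{k}{f_\alpha(k)}\,\frac{\dd\alpha}{\pi\sqrt{\alpha(1-\alpha)}}=\epsilon_n+\frac{k}{\sqrt{f_0(k)f_1(k)}} .
\]
Moreover,
\[
\frac{f_0(k)f_1(k)}{k^2}=\frac{44+32k+5/k}{25}\ge\frac{44+8\sqrt{10}}{25}=\frac4{C_\star^4}.
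\]
By the Cauchy--Schwarz inequality, every bounded real random variable $\zeta$, which may depend on $\alpha_n$, therefore satisfies
\[
k(\E\zeta)^2\le\big(\tfrac12C_\star^2+\epsilon_n\big)\,\E\big[f_{\alpha_n}(k)\zeta^2\big].
\]
This is also true for $k=0$. Apply it to the coordinates of $q_{n-1}$ in an eigenbasis of the deterministic matrix $K_{n\delta}$. Then \eqref{eq:sum} gives
\[
\cD_0(w_0)\ge\delta\sum_{n=1}^N\frac{\ip{\bar q_{n-1}}{K_{n\delta}\bar q_{n-1}}}{C_\star^2+2\epsilon_n}.
\]

\emph{Step 4: the limit.} The recursion \eqref{eq:euler} is an Euler scheme for $\dot w=\frac12Hw$, so $\max_{n\le N}|\bar q_n-w_{n\delta}|\to0$ as $N\to\infty$. Since $\epsilon_n\to0$, we conclude that
\[
C_\star^2\,\cD_0(w_0)\ge\int_0^u\ip{w_r}{K_rw_r}\,\dd r=\int_0^u\frac{\dd}{\dd r}\big(r|w_r|^2\big)\dd r=u|w_u|^2 .
\]
\qed

\subsection{Completion of the proof}
Let $L=\Lip_v(Y_1)<\infty$. Fix $x\in\R^d$ and $T>0$, and write $A_s=A(s,\sqrt s\,z_s(x))$. Let $\omega$ solve $\dot\omega_s=-\frac12A_s\omega_s$ on $[0,T]$ with $\omega_T=A_Tv$. By \eqref{eq:J}, $J_s^\top\omega_s$ is constant, so
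\begin{equation}\label{eq:gradm}
\nabla_x\ip{v}{m(T,\sqrt T z_T)}=\sqrt T\,J_T^\top A_Tv=\sqrt T\,\omega_0 .
\end{equation}

For $u\ge0$, put $\tau_u=u+1/T$ and
\[
H_u=\tau_u^{-2}A_{1/\tau_u}-\tau_u^{-1}\I,\qquad
\cD_u=\tau_u^2\,\cE_{1/\tau_u},\qquad
w_u=\tau_u^{-1/2}\omega_{1/\tau_u}.
\]
Then $\dot w_u=\frac12H_uw_u$ and $\I+uH_u\succeq(1-u/\tau_u)\I\succeq0$. By \eqref{eq:lower}, $\cD_u(q)\ge\tau_u|q|^2\ge u|q|^2$. For $a<b$,
\[
\I+(b-a)H_b=\frac{\tau_a}{\tau_b}\Big[\I+\Big(\frac1{\tau_a}-\frac1{\tau_b}\Big)A_{1/\tau_b}\Big].
\]
So \eqref{eq:dp} is Lemma \ref{lem:restart} with $s=1/\tau_a$ and $s'=1/\tau_b$, multiplied by $\tau_a^2$. Propositions \ref{prop:half} and \ref{prop:formula} now give
\[
|\omega_0|^2=\lim_{u\to\infty}u|w_u|^2\le C_\star^2\,\cD_0(w_0)=\frac{C_\star^2}{T}\,\cE_T(A_Tv)\le\frac{C_\star^2L^2}{T}.
\]

By \eqref{eq:gradm}, the function $x\mapsto\ip{v}{m(T,\sqrt Tz_T(x))}$ is $C_\star L$-Lipschitz for every $T>0$. By \eqref{eq:z}, $\ip{v}{z_s}$ is then $(|v|+\sqrt s\,C_\star L)$-Lipschitz. Dividing by $\sqrt{1+s}$ shows that $\ip{v}{X_t}$ is Lipschitz with constant
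\[
\sqrt{1-t^2}\,|v|+t\,C_\star L .
\]
These constants are bounded in $t$, and the functions converge almost everywhere as $t\to1$. Hence they converge locally uniformly to a $C_\star L$-Lipschitz function. This proves \eqref{eq:main}. Applying it to every $v$ gives the last assertion. \qed

\section{Proof of Theorem \ref{thm:notone}}\label{app:notone}

We perturb a Gaussian measure in a way that, to first order, affects the flow but hardly affects the process. Let
\[
\Sigma=\mathrm{diag}(1,\tfrac12,\tfrac13,1),\qquad\Sigma_s=(\Sigma^{-1}+s\mathbf I_4)^{-1},\qquad v=(1,2,3,0),
\]
so that $\ip{v}{\Sigma v}=6$. Let $\nu\propto e^{\varepsilon\varphi}N(0,\Sigma)$, where $\varphi$ is smooth, even, and bounded together with its first two derivatives. For small $\varepsilon>0$ the required bounds on $\nabla^2U$ hold.

Let $Z\sim\gamma_4$. Up to a factor depending only on $s$, the normalizing constant of $\nu_{s,\theta}$ is $e^{\ip{\theta}{\Sigma_s\theta}/2}\,\E\exp(\varepsilon\varphi(\Sigma_s\theta+\Sigma_s^{1/2}Z))$. Differentiating its logarithm twice gives
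\[
A=\Sigma_s+\Sigma_sS\Sigma_s,\qquad S=\varepsilon\Gamma+O(\varepsilon^2),\qquad\Gamma(s,\theta):=\E\nabla^2\varphi(\Sigma_s\theta+\Sigma_s^{1/2}Z),
\]
uniformly in $(s,\theta)$. The constants in $O(\varepsilon^2)$ may depend on $\varphi$. Define curves $g$ and $\tilde g$ in $\R^3\times\{0\}$ by
\[
g_{s,i}=\frac{s}{s+i},\qquad\tilde g_{s,i}=\sqrt{\frac s{s+i}},\qquad i=1,2,3 .
\]
Equivalently, $g_s=(\Sigma-\Sigma_s)v$ and $\tilde g_s=\sqrt s\,\Sigma_s^{1/2}\Sigma v$. Their derivatives are $g'_s=\Sigma_s^2v$ and $\tilde g'_s=\Sigma_s^{3/2}v/(2\sqrt s)$.

\emph{Step 1: the process.} Solve \eqref{eq:adj} on $[0,T]$ with $p_T=A(T,\theta)v$, and write $p_r=\Sigma_r\rho_r$. Then $\dot\rho_r=-S(r,\vartheta_r)\Sigma_r^2\rho_r$ and $\rho_T=v+O(1/T)$. Since $\|\Sigma_r\|_{\mathrm{op}}^2$ is integrable,
\[
\rho_r=v+\varepsilon\int_r^T\Gamma(s,\vartheta_s)g'_s\,\dd s+O(\varepsilon^2+1/T).
\]
Inserting this in $|p_r|^2=\ip{\rho_r}{\Sigma_r^2\rho_r}$ and using Fubini's theorem, we get
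\begin{equation}\label{eq:expY}
\int_0^T|p_r|^2\dd r=6+2\varepsilon\int_0^T\ip{g_s}{\Gamma(s,\vartheta_s)g'_s}\,\dd s+O(\varepsilon^2+1/T),
\end{equation}
uniformly in $\vartheta$ and $\theta$.

\emph{Step 2: the flow.} Write $J_s=\Sigma_s^{-1/2}\tilde J_s\Sigma^{1/2}$. By \eqref{eq:J},
\[
\tilde J'_s=\tfrac12\Sigma_s^{3/2}S\,\Sigma_s^{1/2}\tilde J_s,\qquad\tilde J_0=\mathbf I_4 .
\]
The coefficient is $O(\varepsilon(1+s)^{-2})$ uniformly in $x$. Hence $\nabla X_t=J_s/\sqrt{1+s}$ converges uniformly, and $\nabla X_1=\tilde J_\infty\Sigma^{1/2}$. As $\nu$ is even, $z_s(0)=0$ for all $s$. Therefore
\begin{equation}\label{eq:expX}
\Lip_v(X_1)^2\ge|\nabla X_1(0)^\top v|^2=6+2\varepsilon\int_0^\infty\ip{\tilde g_s}{\Gamma(s,0)\tilde g'_s}\,\dd s+O(\varepsilon^2).
\end{equation}

\emph{Step 3: the perturbation.} For $y\in\R^3$, let $Q(y)=y_1y_2+y_2y_3-2y_1y_3$. When the coordinates are positive,
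\[
Q(y)=y_1y_2y_3\Big(\frac1{y_1}+\frac1{y_3}-\frac2{y_2}\Big).
\]
For $s>0$, the sequence $1/g_{s,i}=1+i/s$ is affine in $i$, and its square root is strictly concave. Hence
\[
Q(g_s)=0,\qquad Q(\tilde g_s)<0 .
\]
Also, $Q(\tilde g_s)\to0$ as $s\to0$ and as $s\to\infty$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $N\ge1$, put $\chi_N(y)=\chi(N^{-1}\log|y|)$, with $\chi_N(0)=1$, and take
\[
\varphi(y,y_4)=\chi_N(y)Q(y)\cos y_4 .
\]
Since $|y||\nabla\chi_N|+|y|^2\|\nabla^2\chi_N\|_{\mathrm{op}}=O(1/N)$, we have $\nabla^2(\chi_NQ)=\chi_N\nabla^2Q+O(1/N)$. So the upper left $3\times3$ block of $\Gamma(s,\theta)$ equals
\[
c(s,\theta)\nabla^2Q+O(1/N)
\]
for a scalar $c(s,\theta)\in[-1,1]$. Averaging $\chi_N(y)\cos y_4$ under $N(0,\Sigma_s)$ gives $c(s,0)=c_s+O(1/N)$, where $c_s:=\exp(-\frac1{2(1+s)})$. These errors are uniform in $s$ and $\theta$.

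Only this block enters \eqref{eq:expY} and \eqref{eq:expX}, and both curves are bounded and have finite length. Since $\ip{g_s}{\nabla^2Q\,g'_s}=\frac{\dd}{\dd s}Q(g_s)=0$, the integral in \eqref{eq:expY} is $O(1/N)$ for every path $\vartheta$. The integral in \eqref{eq:expX} is $\kappa+O(1/N)$, where
\[
\kappa:=\int_0^\infty c_s\,\frac{\dd}{\dd s}Q(\tilde g_s)\,\dd s=-\int_0^\infty c'_s\,Q(\tilde g_s)\,\dd s>0 .
\]
Fix $N$ so large that both errors are at most $\kappa/4$. Letting $T\to\infty$ and using Proposition \ref{prop:formula}, we obtain
\[
\Lip_v(Y_1)^2\le6+\tfrac12\kappa\varepsilon+O(\varepsilon^2),\qquad
\Lip_v(X_1)^2\ge6+\tfrac32\kappa\varepsilon+O(\varepsilon^2).
\]
A sufficiently small $\varepsilon>0$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:reverse}}

Let $d=1$ and $\bar A(s)=\sup_\theta A(s,\theta)$. In each example below, this supremum is attained along a continuous path. That path maximizes $|p_r|$ in \eqref{eq:adj} for all $r$ at once, so Proposition \ref{prop:formula} gives
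\begin{equation}\label{eq:oned}
\Lip(Y_1)^2=\lim_{T\to\infty}\bar A(T)^2\int_0^T\exp\Big(2\int_r^T\bar A(s)\,\dd s\Big)\dd r .
\end{equation}

(i) A Gaussian integration gives
\[
A(s,\theta)=\frac{\sigma^2}{1+\sigma^2s}+\frac{R^2}{(1+\sigma^2s)^2}\,\mathrm{sech}^2\Big(\frac{R\theta}{1+\sigma^2s}\Big),
\]
which is largest at $\theta=0$. With the substitution $u=(1+\sigma^2r)^{-1}$, formula \eqref{eq:oned} becomes $\sigma^2\int_0^1e^{2uR^2/\sigma^2}\dd u$, which is the stated value. By \eqref{eq:J},
\[
X_t'(x)=(1+s)^{-1/2}\exp\Big(\frac12\int_0^sA(r,\sqrt r\,z_r)\,\dd r\Big).
\]
This converges uniformly in $x$ as $t\to1$. It is largest at $x=0$, where $z_r=0$, and there the limit is $\sigma e^{R^2/(2\sigma^2)}$.

(ii) For a measure $\nu=f\gamma_1$ and $Z\sim\gamma_1$,
\begin{equation}\label{eq:Aoned}
A(s,\theta)=\frac1{1+s}+\partial_\theta^2\log\E f\Big(\frac\theta{1+s}+\frac Z{\sqrt{1+s}}\Big).
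\end{equation}
For $f=1+\varepsilon\,\mathrm{sign}$, the logarithm equals $\psi(\theta/\sqrt{1+s})$, where $\psi=\log(1+\varepsilon(2\Phi-1))$. The function $\psi$ is bounded and nonconstant, so it is not concave. As $\psi''$ vanishes at infinity, it attains a maximum $\beta>0$. Thus $\bar A(s)=(1+\beta)/(1+s)$. The expression in \eqref{eq:oned} grows like $T^{2\beta}$, so $\Lip(Y_1)=\infty$.

The maps $X_t$ are increasing, so $X_1$ is the increasing rearrangement of $\gamma_1$ onto $\nu$. Let $\mathcal I=\phi\circ\Phi^{-1}$. At the point mapped to $y\ne0$, the derivative of $X_1$ is
\[
\frac{\mathcal I(f(y)u)}{f(y)\,\mathcal I(u)},\qquad u=\Phi(-|y|).
\]
For $y<0$ this is at most $(1-\varepsilon)^{-1}$, because $\mathcal I$ increases on $[0,\frac12]$. For $y>0$ it is at most $1$, because $\mathcal I$ is concave and vanishes at $0$. \qed

\begin{remark}\label{rem:scalar}
In any dimension, Gr\"onwall's inequality applied to \eqref{eq:J} gives the usual bound
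\begin{equation}\label{eq:gronwall}
\Lip(X_1)\le\exp\Big(\frac12\int_0^\infty\Big[\sup_\theta\|A(s,\theta)\|_{\mathrm{op}}-\frac1{1+s}\Big]\dd s\Big),
\end{equation}
provided the integral converges. Its right side is not controlled by $\Lip(Y_1)$ uniformly in $d$.

To see this, take $f(y)\propto1+\frac12\cos(ky)$ in \eqref{eq:Aoned}, and put $b_s=\frac12\exp(-\frac{k^2}{2(1+s)})$. Then
\[
\bar A(s)-\frac1{1+s}=\frac{k^2}{(1+s)^2}\,\frac{b_s}{1-b_s}=-2\frac{\dd}{\dd s}\log(1-b_s).
\]
This excess has integral at most $2\log2$, so $\Lip(Y_1)\le4$ by \eqref{eq:oned}. As $k\to\infty$, the integral tends to $2\log2$ and concentrates on times $s$ of order $k^2$.

Now take a product of $d$ such measures with frequencies $1\ll k_1\ll\dots\ll k_d$. The process acts coordinatewise, so $\Lip(Y_1)\le4$ still holds. The right side of \eqref{eq:gronwall}, however, tends to $2^d$.
\end{remark}

\end{document}
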